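# Exact Convex Relaxations of Geometric Image Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a neural network against geometric transformations starts from a convex set that contains all transformed versions of an image. Existing methods build this set pixel by pixel. We ask whether the smallest such set, the convex hull, can be described exactly, and show that the answer depends on the order of the transformations. If an image is translated and then rotated, its hull always has a semidefinite description of polynomial size, even with scaling and shearing in between. If it is rotated by up to 45° and then translated, its hull can have no semidefinite description of any size, and no finite splitting of the parameters repairs this.

## 1 Introduction

A verifier for geometric robustness receives a convex relaxation of the transformed images, and it cannot recover precision that this relaxation has lost. DeepG, by Balunović et al. [1], reduces the loss by computing asymptotically optimal linear constraints for each pixel. Later work makes such constraints tighter [3], faster to compute [4] and more widely applicable [5].

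However, optimal constraints for each pixel do not give an optimal relaxation of the image. They allow all pixels to take their worst values simultaneously, even when no transformation has this effect. The optimal relaxation is the convex hull of the transformed images. Can this hull be written down and passed to a convex solver?

We find that two ways of moving an image rigidly give opposite answers. With translation first, the hull is generated by polynomially many curves of degree four. With rotation first, it can lie beyond the reach of semidefinite programming.

**Main contributions**

- An exact description of the hull for translation, scaling, shearing and rotation, applied in this order, with changes in contrast and brightness. It uses polynomially many matrix inequalities of size at most 3 (Theorem 1).
- A proof that, in general, no exact semidefinite description exists for rotation followed by translation. The same holds for shearing, translation and rotation, even with arbitrarily small ranges (Theorem 2).

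## 2 Related work

**Certification of geometric transformations** Existing relaxations use intervals [2, 6], propagation through layers that encode the transformation [7], linear constraints [1, 4] or piecewise linear constraints [3, 5]. Ruoss et al. [8] obtain exact intervals for single pixels under vector field deformations from finite sets of candidate points. To our knowledge, the joint hull of all pixels has not been studied.

**Discrete transformations** Without continuous interpolation there are finitely many transformed images, and they can be enumerated [9]. Work on pattern matching does this by cutting the parameter space wherever a pixel crosses a grid line [10, 11]. We use the same subdivision, although our images vary within each cell. We then apply the known semidefinite description of hulls of rational curves [12].

**Limits of semidefinite programming** Scheiderer [13] gave the first convex semialgebraic sets without semidefinite descriptions. His method turns a description into sums of squares, as in [14], and then zooms in on a generic point. We follow its elementary form due to Fawzi [15]. Bodirsky, Kummer and Thom [16] introduced the use of polynomials that fail to be sums of squares after every power substitution. We combine these ideas at a boundary point of the parameter set, where an obstruction fits into the ten functions that a rigid motion provides.

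## 3 Background

**Geometric image transformations** We use the model of [1]. For even $n$, the pixels $q$ are the points of $[-n,n]^2$ with odd coordinates. An image $p$ has values in $[0,1]$ and is padded with zeros. The grid lines $X=k$ and $Y=k$, for odd $|k|\le n+1$, cut the plane into interpolation regions. On each region, the bilinear interpolation of $p$ has the form
$$I(X,Y)=c_0+c_1X+c_2Y+c_3XY. \tag{1}$$

A spatial transformation $\mathcal T_\mu$ is composed of rotations $R_\phi$, translations $T_v$, scalings $\mathsf{Sc}_\lambda=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_i>0$, and shears $\mathsf{Sh}_m(X,Y)=(X+mY,Y)$. For $\kappa=(\alpha,\beta,\mu)$, the transformed image $x(\kappa)$ is
$$x_q(\kappa)=\alpha I(X_q,Y_q)+\beta,\qquad (X_q,Y_q)=\mathcal T_\mu^{-1}(q).$$
The parameters range over a hyperrectangle $h$, whose angle range has length at most $2\pi$. A side of $h$ may be a single point, and $d$ is the number of spatial parameters that vary. We identify the plane with $\mathbb C$ and write $\mathbb T_j$ for the trigonometric polynomials of degree at most $j$.

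**Per-pixel relaxations** Interval, linear and convex piecewise linear constraints all describe sets
$$\{x:\ \exists\kappa\in h\ \ \forall q\ \ l_q(\kappa)\le x_q\le u_q(\kappa)\}, \tag{2}$$
with sound convex lower bounds $l_q$ and sound concave upper bounds $u_q$. Precision is increased by splitting $h$.

**Running example** Let $n\ge10$ and $|\phi|\le\pi/6$. Let $p$ be 1 in the columns congruent to 1 modulo 4, and 0 elsewhere. For $q=(1,n-3)$, symmetry gives $x_q+x_{-q}=1$ under every rotation.

Now $\partial_\phi X_q\ge n/2$. On a split of width at least $16/n$, each of the two pixels therefore takes the value 0 in both halves of the split. Both convex lower bounds are then at most 0 at the midpoint, so (2) contains a point with $x_q=x_{-q}=0$. Every per-pixel relaxation thus needs more than $\pi n/48$ splits to certify even $x_q+x_{-q}>0$.

**Problem statement** We want to describe
$$K(h)=\operatorname{conv}\{x(\kappa):\kappa\in h\}.$$
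A set is *semidefinite representable* if it is an affine image of the solution set of finitely many linear matrix inequalities. This includes all linear and second-order cone descriptions with auxiliary variables. The class is closed under affine images, affine sections and convex hulls of finite unions [17].

## 4 Exact hulls via vertices and arcs

We first consider $\mathcal T_\mu=R_\phi\circ\mathsf{Sh}_m\circ\mathsf{Sc}_\lambda\circ T_v$.

**Motivation** Eq. (1) is affine in each coordinate separately. In this order, once the angle is fixed, the two coordinates are controlled by disjoint sets of parameters. With $\mathbf r_q=(R_{-\phi}q,1)\in\mathbb R^3$ we have $X_q=\mathbf a\cdot\mathbf r_q$ and $Y_q=\mathbf b\cdot\mathbf r_q$, where
$$\mathbf a=(1/\lambda_1,\,-m/\lambda_1,\,-v_1),\qquad \mathbf b=(0,\,1/\lambda_2,\,-v_2).$$
These vectors range independently over polytopes $P_1,P_2$ with at most six facets each. The dimension $d_i$ of $P_i$ is the number of its varying parameters.

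**Step 1: Reduce to vertices** Fix $\phi$, and for now let $\alpha=1$, $\beta=0$. Subdivide $P_1$ by the $O(n^3)$ planes $\mathbf a\cdot\mathbf r_q=k$, and subdivide $P_2$ likewise. On a product of two cells, the whole image is affine in $\mathbf a$ and affine in $\mathbf b$. It is therefore a convex combination of the images at pairs of vertices.

**Step 2: Follow the vertices as the angle changes** A vertex $\mathbf a$ solves three independent equations $\mathbf a\cdot\mathbf r_j=k_j$. Of these, $3-d_1$ define the affine hull of $P_1$, and the others come from facets or subdividing planes. There are $O(n^{3d_1})$ such systems. By Cramer's rule,
$$\mathbf a\cdot\mathbf r=\frac{k_1\det(\mathbf r,\mathbf r_2,\mathbf r_3)+k_2\det(\mathbf r_1,\mathbf r,\mathbf r_3)+k_3\det(\mathbf r_1,\mathbf r_2,\mathbf r)}{\det(\mathbf r_1,\mathbf r_2,\mathbf r_3)}.$$
Take $\mathbf r$ to be some $\mathbf r_q$ or a facet normal. Then every column is either constant or rotates with $\phi$. Applying $\operatorname{diag}(R_\phi,1)$ to all columns preserves a determinant and exchanges these two types. We may thus assume that at most one column moves, so each determinant lies in $\mathbb T_1$.

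Fix one system for $\mathbf a$ and one for $\mathbf b$. Cut the angle range wherever a denominator vanishes, a solution meets a facet, or a pixel meets a grid line, ignoring conditions that hold identically. This makes $O(n^3)$ cuts. Keep the open intervals and cut points at which both systems are nonsingular and both solutions are feasible.

On each kept interval, Eq. (1) shows that the pixel values are quotients of elements of $\mathbb T_2$ with a common denominator. After halving the interval if necessary, substitute the tangent of half the angle measured from its center. The quotients are bounded, so zeros of the denominator at the endpoints cancel. After rescaling, the closure of the piece is an *arc*
$$N(s)/D(s),\qquad s\in[-1,1],$$
where $D>0$ and $D$ and the entries of $N$ are polynomials of degree at most 4. Cut points give constant arcs.

Finally, replace each arc by four, one for each extreme choice of $(\alpha,\beta)$. We obtain $O(n^{3d})$ arcs $N_j/D_j$. They consist of transformed images, and by Step 1 their hull is $K(h)$.

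**Step 3: Describe the hull of the arcs** A linear functional $\Lambda$ on polynomials of degree at most 4 is a nonnegative combination of evaluations in $[-1,1]$ if and only if [18]
$$\big(\Lambda(s^{i+k})\big)_{0\le i,k\le2}\succeq0,\qquad \big(\Lambda((1-s^2)s^{i+k})\big)_{0\le i,k\le1}\succeq0. \tag{3}$$
Consequently,
$$K(h)=\Big\{\sum_j\Lambda_j(N_j):\ \sum_j\Lambda_j(D_j)=1,\ \text{each }\Lambda_j\text{ satisfies (3)}\Big\}.$$
Indeed, an evaluation at $s$ with coefficient $c$ places weight $cD_j(s)$ on the point $N_j(s)/D_j(s)$.

**Other compositions** If scaling and translation are exchanged, then $\mathbf a=(1,-m,-v_1)/\lambda_1$ and $\mathbf b=(0,1,-v_2)/\lambda_2$. These again range over independent polytopes, and the steps are unchanged.

For rotation with uniform scaling, $X_q+iY_q=\zeta q$, where $\zeta=e^{-i\phi}/\lambda$ ranges over an annular sector. Away from $O(n^3)$ lines, every pixel value is harmonic in $\zeta$, because $2X_qY_q=\operatorname{Im}(\zeta^2q^2)$. By the maximum principle, every linear function of the image is maximized on these lines or on the boundary of the sector. The images on these curves therefore generate the hull. Cutting the curves at their intersections gives $O(n^{3d})$ segments and circular pieces, each of which yields an arc.

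We have proved the following.

**Theorem 1.** *Let the image be translated and scaled in either order, then sheared, then rotated. Alternatively, let it be uniformly scaled and rotated. For every $n\times n$ image and every $h$, the set $K(h)$ is the convex hull of $O(n^{3d})$ explicit arcs. It has an exact description by $O(n^{3d})$ linear matrix inequalities of size at most 3.*

This covers the seven settings without shearing in Table 1 of [1]. In the first case with a fixed angle, the arcs are points, so $K(h)$ is a polytope generated by parameters that do not depend on the image.

The size 3 is optimal. Under rotation of the image $\frac12+\epsilon(X+1)(Y+1)$, the central pixels and the constants span $\mathbb T_2$. The cone over their hull is then linearly isomorphic to the quartic moment cone of an interval, which has no description by inequalities of size 2 [19, Corollary 14].

**Use in a verifier** Back-substitution in DeepPoly [2] ends by minimizing a linear function over the input region. Over $K(h)$, this reduces to finding the roots of one polynomial of degree at most 6 per arc. The result is the true minimum over all transformed images, so no sound relaxation gives a better bound. In the running example, we obtain $x_q+x_{-q}=1$ without splitting.

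For rotation alone, we can sort the $O(n^3)$ grid crossings and update one pixel at each. The minimization then takes $O(n^3\log n)$ operations, counting root finding in fixed degree as one operation.

## 5 Compositions without an exact relaxation

**Motivation** When translation comes first, each translation parameter moves the pixels along an axis of the interpolation grid. When rotation comes first, it moves them along a slanted line, on which Eq. (1) is a parabola. Step 1 then fails, and we show that no other construction can replace it.

**Theorem 2.** *Fix $\alpha=1$ and $\beta=0$, and consider either of the following settings.*

*(a) $\mathcal T_\mu=T_v\circ R_\phi$, all three ranges have positive length, and the angle range contains $-\pi/4$.*

*(b) $\mathcal T_\mu=R_\phi\circ T_v\circ\mathsf{Sh}_m$, all four ranges contain 0 in their interior, and $|m|\le1$.*

*For every sufficiently large even $n$, there is an $n\times n$ image for which $K(h)$ is not semidefinite representable. In setting (a), moreover, for Lebesgue-almost every $n\times n$ image there is a hyperrectangle $h'\subseteq h$ for which $K(h')$ is not semidefinite representable.*

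The proof is in Appendix A. Its idea is to zoom in on parameters at which one pixel lies on a grid line and the translation is at the end of its range. There, valid linear inequalities converge to a nonnegative polynomial. A semidefinite description would make this polynomial a sum of squares after a power substitution, which we show is impossible.

**Corollary 1.** *For an image as in the first claim of Theorem 2, let finitely many semidefinite representable sets cover all transformed images. Then some affine classifier is robust on $h$ but misclassifies a point of one of these sets.*

*Proof.* The hull of their union is semidefinite representable, so it strictly contains $K(h)$. One of the sets therefore has a point outside the compact convex set $K(h)$. Separate this point strictly from $K(h)$. □

**Comparison of orders** By fixing unused transformations at the identity, we can settle 18 of the 24 orders of the four transformations.

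| Order of application | Orders | Exact description for all images and ranges |
|---|---|---|
| Translation and scaling, then shearing, then rotation | 2 | Yes, of polynomial size |
| Translation after rotation or after shearing | 16 | No |
| Others | 6 | Open |

## 6 Conclusion

The tightest convex relaxation of an image has a polynomial-size semidefinite description when translation precedes rotation, and can have none in the opposite order. Our results are theoretical: we have not implemented the construction, and its size grows quickly with $d$. The hull also leaves the loss from relaxing the network untouched. Besides the six remaining orders, we leave open rotation followed by translation with small angle ranges.

## References

[1] M. Balunović, M. Baader, G. Singh, T. Gehr, and M. Vechev, "Certifying geometric robustness of neural networks," *NeurIPS*, 2019.

[2] G. Singh, T. Gehr, M. Püschel, and M. Vechev, "An abstract domain for certifying neural networks," *POPL*, 2019.

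[3] B. Batten, Y. Zheng, A. De Palma, P. Kouvaros, and A. Lomuscio, "Verification of geometric robustness of neural networks via piecewise linear approximation and Lipschitz optimisation," *ECAI*, 2024.

[4] N. Cohen et al., "Certified geometric robustness – Super-DeepG," arXiv:2604.24379, 2026.

[5] J.-G. Durand, P. Kouvaros, M. Gariel, and A. Lomuscio, "Lipschitz optimization for formal verification of homographies," arXiv:2605.23203, 2026.

[6] R. Yang, J. Laurel, S. Misailovic, and G. Singh, "Provable defense against geometric transformations," *ICLR*, 2023.

[7] J. Mohapatra, T.-W. Weng, P.-Y. Chen, S. Liu, and L. Daniel, "Towards verifying robustness of neural networks against semantic perturbations," arXiv:1912.09533, 2019.

[8] A. Ruoss, M. Baader, M. Balunović, and M. Vechev, "Efficient certification of spatial robustness," *AAAI*, 2021.

[9] K. Pei, Y. Cao, J. Yang, and S. Jana, "Towards practical verification of machine learning: The case of computer vision systems," arXiv:1712.01785, 2017.

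[10] A. Amir, A. Butman, M. Crochemore, G. M. Landau, and M. Schaps, "Two-dimensional pattern matching with rotations," *Theor. Comput. Sci.*, 2004.

[11] C. Hundt and M. Liśkiewicz, "On the complexity of affine image matching," *STACS*, 2007.

[12] D. Henrion, "Semidefinite representation of convex hulls of rational varieties," *Acta Appl. Math.*, 2011.

[13] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, 2018.

[14] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, 2013.

[15] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension 3×2," arXiv:1905.02575, 2019.

[16] M. Bodirsky, M. Kummer, and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312, 2022.

[17] T. Netzer and R. Sinn, "A note on the convex hull of finitely many projections of spectrahedra," arXiv:0908.3386, 2009.

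[18] S. Karlin and W. J. Studden, *Tchebycheff Systems*, Interscience, 1966.

[19] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," arXiv:1806.08656, 2018.

[20] W. Pawłucki, "Le théorème de Puiseux pour une application sous-analytique," *Bull. Polish Acad. Sci. Math.*, 1984.

## A Details of the impossibility result

### A.1 Sums of squares

We use two known facts.

**Fact 1** ([13, Theorem 3.4], in the form of [15, Theorem 7]). *If a compact convex set $K$ is semidefinite representable, there is a finite-dimensional space $U$ of bounded semialgebraic functions on $K$ such that every affine function that is nonnegative on $K$ is a sum of squares from $U$.*

To recall the argument, take a strictly feasible description $M(y)\succeq0$ and a semialgebraic choice of lifts $y(x)$. Duality writes each such function as $\|B^{1/2}M(y(x))^{1/2}\|_F^2+c$ with $B\succeq0$ and $c\ge0$. All summands are bounded, so we may keep only the bounded functions in the resulting space.

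**Fact 2** (Puiseux's theorem with parameters [20]). *Let $f$ be bounded and semialgebraic on $J\times(0,\delta)$, where $J$ is a bounded open interval. There is an integer $r\ge1$ such that, for all but finitely many $s_0\in J$, the function $f(s,\tau^r)$, $\tau>0$, extends analytically to a neighborhood of $(s_0,0)$.*

Our obstruction is the following polynomial.

**Lemma 1.** *Let $a>0$, $b^2<4ac$, $\omega=2\sqrt{ac}-|b|$ and $g=t^3-t$. Then*
$$F(t,z)=ag^2+z\big(bg+\omega(1+t)\big)+cz^2$$
*is nonnegative for $z\ge0$, but $F(t,\tau^r)$ is not a sum of squares of polynomials for any $r\ge1$.*

*Proof.* Since $1+t\ge-|g|$, we have $F\ge(\sqrt a\,|g|-\sqrt c\,z)^2$ for $z\ge0$.

Suppose $F(t,\tau^r)=\sum_jG_j^2$. We may assume that $r$ is even. Write $G_j=\sum_{i=0}^rG_{ji}(t)\tau^i$, where $\deg G_{ji}\le3$. The coefficient of $t^6$ in $F$ is constant, so $\deg G_{ji}\le2$ for $i>0$. The coefficient of $\tau^{2r}$ is constant, so each $G_{jr}$ is constant.

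At each of the three roots of $g$ we have $F=O(\tau^r)$, so $G_{ji}$ vanishes there for $i<r/2$. Hence $G_{j0}$ is a constant multiple of $g$, and $G_{ji}=0$ for $0<i<r/2$. Comparing coefficients of $\tau^r$ now gives
$$b'g+\omega(1+t)=\sum_jG_{j,r/2}^2$$
for a constant $b'$. The left side has degree 1 or 3, a contradiction. □

### A.2 A local criterion

Let $\mathbf f_\eta(t,z,w)$ be a finite tuple of functions, jointly analytic near $(\eta,t,z,w)=(\eta^*,0,0,0)$. Assume that for each $\eta$ they are rational in $(\tan\frac t2,z,w)$. Give $t^iz^j$ the *weight* $i+3j$. We consider two conditions on the span of $\mathbf f_{\eta^*}$.

- **(C1)** The nine Taylor coefficients of $f(t,z,0)$ of weight at most 5 can be prescribed arbitrarily.
- **(C2)** Some $f^*$ in the span satisfies $\partial_wf^*(0)>0$ and
$$f^*(t,z,0)=at^6+bt^3z+cz^2+(\text{weight}\ge7),\qquad a>0,\quad b^2<4ac.$$

Write $B_\delta=[-\delta,\delta]\times[0,\delta]^2$. Call a compact set $S\subseteq B_\delta$ *admissible* if it contains $[-\delta',\delta']\times[0,\delta']\times\{0\}$ for some $\delta'>0$.

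**Lemma 2.** *Under (C1) and (C2), there is $\delta>0$ such that $\operatorname{conv}\mathbf f_\eta(S)$ is not semidefinite representable whenever $|\eta-\eta^*|\le\delta$ and $S\subseteq B_\delta$ is admissible.*

*Proof.* **Step 1: Move the base point.** Consider the shifted tuples $\mathbf f_\eta(t_0+t,z,w)$. The linear map $J$ from coefficient vectors to the nine Taylor coefficients depends continuously on $(\eta,t_0)$. Near $(\eta^*,0)$ it has a continuous right inverse $J^+$. Applying $\mathrm{id}-J^+J$ to the coefficient vector of $f^*$ shows that (C2) persists as well.

For each monomial $M$ of weight $|M|\le5$, the map $J^+$ gives a function $f_M$ with $f_M(t,z,0)=M+(\text{weight}\ge6)$. The functions $f^*$ and $f_M$ vary continuously with $(\eta,t_0)$, so the constants below are uniform near $(\eta^*,0)$.

**Step 2: Construct valid inequalities.** Take $F$ from Lemma 1 with the coefficients $a,b,c$ of $f^*$. Write $F=at^6+bt^3z+cz^2+\sum_Mc_MM$ and set
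$$f_\epsilon=\epsilon^{-6}f^*+\sum_Mc_M\epsilon^{-|M|}f_M+\sqrt\epsilon.$$
With $\varrho=|t|+z^{1/3}$, Taylor's theorem gives, near the origin and for $\epsilon\le1$,
$$\big|f_\epsilon(t,z,0)-\sqrt\epsilon-F(t/\epsilon,z/\epsilon^3)\big|\le C(\varrho+\epsilon)(\varrho/\epsilon)^6. \tag{4}$$
The weight-6 part of $F$ is positive definite in $(t^3,z)$. Hence there are $c_0,R>0$ with $F\ge c_0\varrho^6$ for $\varrho\ge R$. Choose $\delta$ so small that Step 1 applies for $|\eta-\eta^*|,|t_0|\le\delta$, and that (4), $C\varrho\le c_0/2$ and $\partial_wf^*>0$ hold on $B_{2\delta}$.

For small $\epsilon$, we claim that $f_\epsilon\ge0$ on $B_{2\delta}$. First let $w=0$. If $\varrho\ge R\epsilon$, the error in (4) is at most $F(t/\epsilon,z/\epsilon^3)$. If $\varrho\le R\epsilon$, it is $O(\epsilon)$ and is absorbed by $\sqrt\epsilon$. The claim extends to $w\ge0$ because $\epsilon^6\partial_wf_\epsilon=\partial_wf^*+O(\epsilon)>0$.

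Since $S-(t_0,0,0)\subseteq B_{2\delta}$, each $f_\epsilon$ defines a nonnegative affine function on the hull. By (4), $f_\epsilon(\epsilon t,\epsilon^3z,0)\to F(t,z)$ locally uniformly.

**Step 3: Pass to the limit.** Suppose the hull is semidefinite representable. Pull the space $U$ of Fact 1 back to the rectangle in $S$. Its elements are semialgebraic in $(\tan\frac t2,z)$. By Fact 2, there are $r$ and $t_0\in(-\delta',\delta')$ such that all of them become analytic near $(t_0,0)$ after substituting $z=\tau^r$. Shift $t_0$ to the origin and give $\tau$ weight $3/r$.

By Gaussian elimination, these germs have a basis $u_i$ whose lowest-weight parts are linearly independent polynomials. Let $o_i$ be their weights, and let $\mathbf u_\epsilon$ have the entries $\epsilon^{-o_i}u_i(\epsilon t,\epsilon^{3/r}\tau)$. Then $\mathbf u_\epsilon$ converges uniformly on $[0,1]^2$ to the vector $\mathbf u_0$ of these polynomials. By Fact 1,
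$$f_\epsilon(\epsilon t,\epsilon^3\tau^r,0)=\mathbf u_\epsilon^TG_\epsilon\mathbf u_\epsilon\qquad\text{for some }G_\epsilon\succeq0.$$
Integrate over $[0,1]^2$. The left side stays bounded, and $\int\mathbf u_\epsilon\mathbf u_\epsilon^T$ tends to a positive definite matrix. Hence $G_\epsilon$ is bounded. A limit point $G\succeq0$ satisfies $F(t,\tau^r)=\mathbf u_0^TG\mathbf u_0$, contradicting Lemma 1. □

We apply this criterion to the span $\mathcal L$ of the functions $1,X_q,Y_q,X_qY_q$ of the parameters, where $q\in\mathbb R^2$. These are polynomials in $q$, so $\mathcal L$ is also spanned by their coefficients.

Below we write $\sigma=\sin t$ and $u=1-\cos t$, so that $\sigma^2=2u-u^2$. The functions $1,\sigma,u,u\sigma,u^2,u^2\sigma,u^3$ vanish at 0 to orders $0,\dots,6$. The first three span $\mathbb T_1$ and the first five span $\mathbb T_2$.

### A.3 Rotation followed by translation

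Here $X_q+iY_q=e^{-i\phi}(q-v)$. Fix a pixel $q_0$, a scale $\rho>0$ and base parameters $(\phi^0,v^0)$ at which $X_{q_0}=k$. Put $\theta=-\phi^0$ and $\xi=(q_0-v)/\rho$, with base value $\xi^0$. We use the coordinates
$$t=\phi^0-\phi,\qquad z=\frac{X_{q_0}-k}{\rho\cos(\theta+t)},\qquad w=\frac{v_2^0-v_2}{\rho}.$$
In these coordinates,
$$\operatorname{Im}\xi=\operatorname{Im}\xi^0+w,\qquad \operatorname{Re}\xi=z+\frac{\operatorname{Re}(e^{i\theta}\xi^0)+\sin(\theta+t)\operatorname{Im}\xi}{\cos(\theta+t)}.$$
Expanding in $q-q_0$ shows that $\mathcal L$ is spanned by ten functions: $1$, $\operatorname{Im}(e^{2i(\theta+t)}\xi^2)$, and the real and imaginary parts of $e^{it},e^{2it},e^{it}\xi,e^{2it}\xi$. They form a tuple $\mathbf f_\eta$ with $\eta=(\theta,\xi^0)$.

**Lemma 3.** *(C1) and (C2) hold at $\eta^*=(\pi/4,\,-1+4i)$.*

*Proof.* Write $\xi=\xi^0+s+iw$. At $w=0$ we have $s=z+\psi(t)$, where
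$$\psi=1+\frac{4\cos t+4\sin t-5}{\cos t-\sin t}=3t+\tfrac12t^2+O(t^3).$$
The span consists of the functions
$$f=A-2\operatorname{Re}\big[H(s+iw)\big]+C\operatorname{Re}\big[e^{2it}(s+iw)^2\big],$$
where $A\in\mathbb T_2$, $C\in\mathbb R$, and $H$ is a complex combination of $e^{it}$ and $e^{2it}$. With $B=\operatorname{Re}H$, the restriction to $w=0$ is $A-2sB+Cs^2\cos2t$.

For (C2), define $f^*$ by
$$C=1,\qquad H=(\tfrac13+7i)e^{it}-(\tfrac13+5i)e^{2it},\qquad A=18u+6u\sigma-56u^2.$$
Then $B=(3-10u)\sigma+u-\frac23u^2=3t+\frac12t^2+O(t^3)$. Expanding with $\cos2t=1-4u+2u^2$ gives
$$A\cos2t-B^2=\tfrac43u^3\big(1-\sigma-\tfrac{28}3u\big)=\tfrac16t^6+O(t^7).$$
Completing the square in $s$ yields, for some constant $b_0$,
$$f^*(t,z,0)=(z+b_0t^3)^2+\tfrac16t^6+(\text{weight}\ge7).$$
At $t=0$ we have $f^*=4w+s^2-w^2$, so $\partial_wf^*(0)=4$.

For (C1), it suffices to show that the kernel of the map from the ten coefficients to the nine Taylor coefficients has dimension at most one. Take an element of the kernel with $C=0$. Its coefficient of $z$ gives $B=O(t^3)$. Since $B\in\mathbb T_2$ has mean zero, $B=b_1u\sigma$ for a constant $b_1$. Therefore
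$$A=2\psi B+O(t^6)=b_1\big(3t^4+\tfrac12t^5\big)+O(t^6).$$
An element of $\mathbb T_2$ that is $O(t^4)$ is a multiple of $u^2$, and hence even. So $b_1=0$, and $A$ and $H$ vanish. □

### A.4 Shearing, translation and rotation

Put $s=-m$. Now $Y_q=\operatorname{Im}(e^{-i\phi}q-v)$ and $X_q=\operatorname{Re}(e^{-i\phi}q-v)+sY_q$. Fix a pixel $q_0$ and base parameters at which $(X_{q_0},Y_{q_0})=(k,\rho)$ with $\rho>0$. Write $e^{-i\phi^0}q_0=\rho(\eta_2+i\eta_1)$. On the set $X_{q_0}=k$ we use the coordinates
$$t=\phi^0-\phi,\qquad z=Y_{q_0}/\rho-1,\qquad w=(v_1^0-v_1)/\rho.$$
The equation $X_{q_0}=k$ becomes $s(1+z)=\nu-w$, where $\nu=s^0+\eta_1\sigma+\eta_2u$.

For any $q$, the difference $\ell=Y_q-Y_{q_0}$ is a combination of $\cos t$ and $\sin t$, and every such combination occurs. Moreover, $X_q=k+\ell'+s\ell$. Thus $\mathcal L$ is spanned by $1$, $z$, $\ell$, $s\ell$, $(1+z)(\ell'+s\ell)$ and $\ell\ell'+s\ell^2$. Equivalently, it consists of the functions
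$$f=A+(1+z)(P-sP')+sN+\tfrac12N',\qquad A,P\in\mathbb T_1,\quad N\in\mathbb T_2.$$
This gives a tuple $\mathbf f_\eta$ of eleven functions, with $\eta=(s^0,\eta_1,\eta_2)$.

**Lemma 4.** *(C1) and (C2) hold at $\eta^*=(\gamma,1,1)$ for every $0<\gamma\le\frac13$.*

*Proof.* At $w=0$,
$$f=\big[A+P+\nu N-\nu P'+\tfrac12N'\big]+z(P-\nu N)+z^2\nu N+O(z^3).$$
For $N=c_0+c_1\sigma+c_2u+c_3u\sigma+c_4u^2$ we compute
$$\begin{aligned}\nu N={}&\gamma c_0+(c_0+\gamma c_1)\sigma+(c_0+2c_1+\gamma c_2)u+(c_1+c_2+\gamma c_3)u\sigma\\&+(c_2-c_1+2c_3+\gamma c_4)u^2+(c_3+c_4)u^2\sigma+(c_4-c_3)u^3.\end{aligned}$$
Also, $\frac12N'\equiv c_4u\sigma-c_3u^2$ modulo $\mathbb T_1$.

The nine Taylor coefficients vanish exactly when $P$ equals the first three terms of $\nu N$, $A$ cancels the $\mathbb T_1$ part of the bracket, and the coefficients of $u\sigma,u^2,u^2\sigma$ in the bracket vanish:
$$\begin{aligned}(1-\gamma)(c_2-c_1)+\gamma c_3+c_4&=0,\\ 2c_0+(1+\gamma)(c_1+c_2)+c_3+\gamma c_4&=0,\\ c_3+c_4&=0.\end{aligned}$$
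These equations are independent. The kernel therefore has dimension $2=11-9$, which proves (C1). One solution is
$$(c_0,\dots,c_4)=\Big(\tfrac{1-2\gamma-\gamma^2}2,\ \tfrac{1+\gamma}2,\ \tfrac{\gamma-1}2,\ -1,\ 1\Big).$$
It has $c_1+c_2+\gamma c_3=0$, so $f^*(t,z,0)=\frac14t^6+\gamma c_0z^2+(\text{weight}\ge7)$, where $\gamma c_0>0$. Finally, $\partial_wf^*(0)=P'(0)-N(0)=\gamma c_1>0$. □

### A.5 Proof of Theorem 2

We use one distant pixel $q_0$ to select a face of $K(h)$, and twelve other pixels to read off $\mathcal L$. Throughout, $\delta$ comes from Lemma 2, $\rho$ is large, and angles are taken modulo $2\pi$.

**Step 1a: Select the parameters in setting (a).** Take $v_1^0$ in the interior of its range and $v_2^0$ maximal. Let $q_0$ be a pixel nearest to $\rho(-1+4i)$. Fix an open interval of allowed angles within $\delta/2$ of $-\pi/4$. Along it, $X_{q_0}$ varies by an amount of order $\rho$, so it equals an odd integer $k$ at some $\phi^0$. For large $\rho$ we have $|\eta-\eta^*|<\delta$.

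Along the curve $z=w=0$,
$$Y_{q_0}=\frac{\rho\operatorname{Im}\xi^0+k\sin(\theta+t)}{\cos(\theta+t)}.$$
This function has a pole, while $(X_q-X_{q_0})+i(Y_q-Y_{q_0})=e^{i(\theta+t)}(q-q_0)$. Hence no pixel coordinate except $X_{q_0}$ is constant on the curve. Move the base point slightly along it so that no other pixel coordinate is an odd integer.

Let $W=[k,k+2]\times[l,l+2]$ be the region with $l<Y_{q_0}<l+2$ at the base point. Let $S$ be the set of parameters in $h$ with $(X_{q_0},Y_{q_0})\in W$. Since $v$ is bounded, on $S$ we have $|e^{-i\phi}-e^{-i\phi^0}||q_0|=O(1)$. Thus $t,z,w=O(1/\rho)$, and $z,w\ge0$.

**Step 1b: Select the parameters in setting (b).** Choose $\gamma\in(0,\frac13]$ with $-\gamma$ in the interior of the shear range. Take $v_1^0$ maximal and $v_2^0=0$. Let $\rho$ be an odd integer and $q_0=\rho(1+i)$. Choose $\phi^0=O(1/\rho)$ so that $Y_{q_0}=\rho$. Then choose $s^0=\gamma+O(1/\rho)$ so that $X_{q_0}$ is an odd integer $k$. This gives $\eta=\eta^*+O(1/\rho)$ and $k=(1+\gamma)\rho+O(1)$.

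Let $W=\{k\}\times[\rho,\rho+2]$ and define $S$ as before. On $S$ we have $\operatorname{Im}(e^{-i\phi}q_0)=\rho+O(1)$, so $\operatorname{Re}(e^{-i\phi}q_0)=\pm\rho+O(1)$. The negative sign would force $s=2+\gamma+O(1/\rho)$, which $|m|\le1$ excludes. Again $t,z,w=O(1/\rho)$, and $z,w\ge0$.

In both settings, $S\subseteq B_\delta$ for large $\rho$. It is admissible, because every base parameter except the maximal one lies in the interior of its range, and small $|t|$ and small $z\ge0$ keep $(X_{q_0},Y_{q_0})$ in $W$. By Lemmas 2–4, $\operatorname{conv}\mathbf f_\eta(S)$ is not semidefinite representable.

**Step 2: Construct the image.** Before choosing $\rho$, fix twelve *probe* pixels: two non-collinear triples and six pixels that lie on no conic. Then $\mathcal L$ is spanned by 1, by $X_q$ on the first triple, by $Y_q$ on the second triple, and by $X_qY_q$ on the last six.

On $S$, the linear part of $\mathcal T_\mu^{-1}$ varies by $O(1/\rho)$. For large $\rho$, the preimage of each probe therefore stays within a distance $D$ of its base position, where $D$ depends only on $h$. Choose the probes so far apart that the discs of radius $D+3$ around these positions are disjoint. For large $\rho$, the discs are also far from $W$. Let $n$ be large enough that the image contains the probes, the discs, $q_0$ and $W$.

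Paint each disc with $\frac12+\epsilon X$, $\frac12+\epsilon Y$ or $\frac12+\epsilon XY$, according to its probe. Here $\epsilon>0$ is small enough that all values lie in $(0,1)$. Give the pixels in $W$ the value 1, and all remaining pixels the value 0.

Then $x_{q_0}\le1$ on $h$, with equality exactly on $S$. Therefore
$$K(h)\cap\{x_{q_0}=1\}=\operatorname{conv}\{x(\kappa):\kappa\in S\}.$$
Bilinear interpolation reproduces the painted functions, so on $S$ the probe values and the constants span $\mathcal L$. Hence $\operatorname{conv}\mathbf f_\eta(S)$ is an affine image of an affine section of $K(h)$, and $K(h)$ is not semidefinite representable.

**Step 3: Almost every image in setting (a).** Keep the base point and the probes, and let $p$ be arbitrary. Let $h'$ be the intersection of $h$ with a small cube around the base point. On $h'$, each probe stays in one interpolation region, so its value lies in $\mathcal L$. The pixel $q_0$ crosses only the line $X=k$, so
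$$x_{q_0}=f+\min(X_{q_0}-k,0)\,\ell(Y_{q_0})$$
with $f\in\mathcal L$ and $\ell$ affine.

Consider two conditions: the probe values and the constants span $\mathcal L$, and $\ell(Y_{q_0})\ne0$ at the base point. The first is a rank condition on a matrix whose entries are affine in $p$, and the second is the nonvanishing of a linear form in $p$. Both hold for the image of Step 2, so both hold for almost every image.

For such an image, shrink $h'$ until $\ell(Y_{q_0})$ has constant sign and $|t|,|z|,w\le\delta$ on $h'$. Then $x_{q_0}-f$ is an affine function of the transformed image. It does not change sign on $h'$, and it vanishes exactly on the admissible set $S'=h'\cap\{z\ge0\}$. Its zero set in $K(h')$ therefore maps affinely onto $\operatorname{conv}\mathbf f_\eta(S')$. By Lemma 2, $K(h')$ is not semidefinite representable. □
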